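# Reference-based Imputation: When Is It the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-based imputation is used in randomized trials on the understanding that it errs against the active treatment. We determine when it does. Our estimand is the treatment-policy effect when patients who discontinue lose all benefit. Suppose that discontinuation is ignorable and that treated measurements do not anticipate untreated ones. For one continuous measurement per visit and smooth distributions, we give a necessary and sufficient condition on the observed-data law for the jump-to-reference effect, defined through conditional ranks, to be the sharp lower bound on this estimand.

For a nondegenerate normal reference arm, we obtain an exact bias formula and an explicit criterion. If the discontinuation hazard is then a continuous function of the current prognosis, jump to reference is the worst case exactly when the hazard is nonincreasing at every visit. It is the best case exactly when the hazard is nondecreasing. It can also overstate the effect when all correlations are positive and poor outcomes raise the hazard.

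Finally, we drop ignorability and assume only that discontinuation does not anticipate untreated outcomes. We express the sharp lower bound as an imputed treatment effect, for any outcome distribution with finite mean. With a fully observed reference arm, and under moment, margin and rate conditions, this bound has an asymptotically linear one-step estimator.

## 1 Introduction

When patients stop active treatment and leave a trial, their outcomes are often imputed from the reference arm (Carpenter et al., 2013). Jump to reference (J2R) is the usual choice for a drug with no lasting benefit, and it is accepted largely because it is thought to be conservative. The methodological debate has centred on its variance (Cro et al., 2019; Wolbers et al., 2022; Bartlett, 2023). Nordland et al. (2026) obtain valid inference by taking the effect implied by the imputation model as their target. They describe reference-based imputation as a worst-case scenario, but deliberately leave its causal justification open.

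We study how the implied effect compares with the effect of assigning the drug. We grant the premise of J2R: a patient who discontinues has exactly the outcome that they would have had on reference. The effect is still not identified. Discontinuation selects patients by their treated history, and the trial does not show how that history relates to their untreated outcome. The J2R effect is therefore one of a range of possible values, and we ask when it is the lowest.

The closest earlier work is that of White et al. (2020). They derive the standard reference-based methods from a potential-outcome model by specifying the regression of post-discontinuation outcomes on earlier ones; see also Nansereko et al. (2026). Liu et al. (2024) obtain identification by equating conditional means across arms. We leave that regression unknown. The trimming bounds of Zhang and Rubin (2003) and Lee (2009) address a related selection problem without using its timing.

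Our tools have other origins. The joint laws that we consider are the causal couplings of optimal transport (Backhoff et al., 2017), where conditional-rank couplings have known optimality properties (Rüschendorf, 1985). Our criteria turn out to be incentive constraints from dynamic mechanism design. The envelope construction in Theorem 1 follows Eső and Szentes (2007) and Pavan et al. (2014), and the condition in Theorem 2(ii) is the integral monotonicity of the latter paper. Theorem 3 uses the duality of distribution-constrained optimal stopping (Beiglböck et al., 2018; Bayraktar and Miller, 2019). To our knowledge, the connection to imputation and the resulting statements are new.

We make three contributions.

1. We characterize when J2R is the sharp lower bound, under ignorable discontinuation, non-anticipation and smoothness, with no parametric model.
2. For a normal reference arm, we give explicit necessary and sufficient conditions under each of three nested assumptions on the potential outcomes.
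3. We construct an imputation whose implied effect is the sharp lower bound over all non-anticipating discontinuation mechanisms, and give conditions for its one-step estimation.

Section 2 states the results, Section 3 applies them to several discontinuation mechanisms, and Section 4 gives a numerical illustration. Section 5 is a discussion. The proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Setup & Target Parameter

Let $X$ be the baseline covariates and $A$ the randomized treatment. Measurements $Z=(Z_1,\dots,Z_K)$ are scheduled at $K$ visits and are followed by an outcome $Y$, for which larger values are better. Write $\bar Z_t=(Z_1,\dots,Z_t)$. Let $(Z^1,Y^1)$ be the potential trajectory under sustained active treatment and $(Z^0,Y^0)$ that under reference, with $E|Y^a|<\infty$.

Under assignment to active treatment, let $D=t\in\{0,\dots,K\}$ if the patient discontinues after visit $t$, where visit $0$ is baseline. Let $D=K+1$ for a completer, and put $\Delta=I(D=K+1)$. In the active arm we observe $X$, $D$, the measurements made before discontinuation, and $\Delta Y^1$. We take the law of $(X,Z^0,Y^0)$ to be identified from the reference arm, as it is under complete follow-up or under missingness at random with positivity.

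A patient who discontinues has outcome $Y^0$, so the treatment-policy effect is
$$
\tau=E[\Delta Y^1+(1-\Delta)Y^0]-E[Y^0]=E[\Delta(Y^1-Y^0)].
$$
A lower bound on $\tau$ remains valid if such patients retain some benefit.

In Sections 2.2 and 2.3, we assume that discontinuation is ignorable:
$$
P(D=t\mid D\ge t,X,Z^0,Y^0,Z^1,Y^1)=h_t(X,\bar Z^1_t)<1,\qquad t=0,\dots,K. \tag{A}
$$
The law of $(X,Z^1,Y^1)$ and the completion probability $w=\prod_{t=0}^K(1-h_t)$ are then identified. What remains unknown is the *coupling*, the joint law of the two trajectories given $X$. Every coupling is compatible with the observed data. We consider three classes.

- $\mathcal C_0$ contains all couplings.
- $\mathcal C_1$ contains the *non-anticipating* couplings, for which $\bar Z^1_t\perp (Z^0,Y^0)\mid X,\bar Z^0_t$ for every $t$. The treated history adds nothing to the untreated history as a predictor of the untreated future.
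- $\mathcal C_2$ contains the couplings generated by structural equations $Z^a_t=f_t(a,X,\bar Z^a_{t-1},N_t)$ and $Y^a=f_{K+1}(a,X,Z^a,N_{K+1})$, with $X,N_1,\dots,N_{K+1}$ independent.

We have $\mathcal C_2\subset\mathcal C_1\subset\mathcal C_0$, and all three classes allow heterogeneous treatment effects.

The coupling affects $\tau$ only through the law of $(X,Z^1,Y^0)$. Bounds for $\mathcal C_1$ therefore extend to any coupling that shares this law with a member of $\mathcal C_1$. One example is a random-intercept model with constant treatment effects and errors that are independent and identically distributed across visits and treatments.

### 2.2 The Jump-to-Reference Effect

In this subsection and the next, each $Z_t^a$ is scalar. Its conditional distribution function $F^a_t$ is continuous and strictly increasing on an interval of full probability. Given $X$, the innovations
$$
\varepsilon^a_t=\Phi^{-1}\{F^a_t(Z^a_t\mid X,\bar Z^a_{t-1})\},\qquad t=1,\dots,K,
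$$
are independent standard normal variables, and $\bar\varepsilon^a_t$ carries the same information as $\bar Z^a_t$. We suppress $X$ in the notation. Conditions are required for almost every $X$, and constants may depend on $X$.

Define the *prognosis* at visit $t$ by
$$
m_t(\bar e_t)=E[Y^0\mid X,\bar\varepsilon^0_t=\bar e_t],\qquad m=m_K .
$$
J2R gives a discontinuing patient the prognosis of a reference patient with the same conditional ranks. Its implied effect is
$$
\Psi=E[\Delta Y^1+(1-\Delta)\,m_D(\bar\varepsilon^1_D)]-E[Y^0]. \tag{1}
$$
Suppose that both arms are normal given $X$, with a common covariance matrix. Equal ranks then mean equal residuals from the arm-specific means. Thus (1) is the effect implied by the J2R method of Carpenter et al. (2013). It equals $E[\Delta\,\delta(X)]$, where $\delta(X)=E[Y^1-Y^0\mid X]$.

Regard $w$ as a function of $\varepsilon^1$. We show in Section A that
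$$
\tau-\Psi=E\big[w(\varepsilon^1)\{m(\varepsilon^1)-Y^0\}\big], \tag{2}
$$
and that $\tau=\Psi$ for a coupling in $\mathcal C_2$ with $\varepsilon^1=\varepsilon^0$.

For a given observed-data law, call J2R *conservative in* $\mathcal C_j$ if $\Psi\le\tau$ for every coupling in $\mathcal C_j$. Because equality is attained, this is the same as saying that $\Psi$ is the sharp lower bound.

### 2.3 When Jump to Reference Is Conservative

Let $\varepsilon$ be standard normal in $\mathbb R^K$, and write $\partial_t$ for the derivative in coordinate $t$. For $x,e\in\mathbb R^K$, define
$$
\begin{aligned}
a_t(\bar x_t)&=\int_0^{x_t}E\big[(w\,\partial_t m)(\bar x_{t-1},u,\varepsilon_{t+1},\dots,\varepsilon_K)\big]\,du,\\
d_t(\bar x_t)&=a_t(\bar x_t)-E[a_t(\bar x_{t-1},\varepsilon_t)],\\
\Gamma(x,e)&=w(x)\{m(e)-m(x)\}+\sum_{t=1}^K d_t(\bar x_t).
\end{aligned}
$$
Starting from $V_K=\Gamma$, compute
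$$
V_{t-1}(\bar x_{t-1};\bar e_{t-1})=E\Big[\sup_{x_t}V_t(\bar x_{t-1},x_t;\bar e_{t-1},\varepsilon_t)\Big],\qquad t=K,\dots,1. \tag{3}
$$
The result $V_0$ is a function of $X$ determined by the observed-data law.

**Theorem 1.** *Assume (A) and the setting of Section 2.2. Suppose that $w$ and $m$ are twice continuously differentiable, with derivatives that grow at most exponentially. Then $V_0\in[0,\infty]$, and $\Psi-\tau\le E[V_0]$ throughout $\mathcal C_1$. J2R is conservative in $\mathcal C_1$ if and only if $V_0=0$.*

To interpret the criterion, imagine a patient who learns $e_1,e_2,\dots$ one visit at a time, reports $x_1,x_2,\dots$, and receives $\Gamma(x,e)$. Truthful reporting has expected value zero. J2R is conservative exactly when misreporting offers no gain.

The criterion becomes explicit when $(Z^0,Y^0)$ is normal given $X$. In that case $m_t(\bar e_t)=m_0+\sum_{r\le t}\sigma_re_r$. Put
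$$
M_t=m_t(\bar\varepsilon^0_t),\qquad \widehat M_t=m_t(\bar\varepsilon^1_t).
$$
These are the patient's true prognosis and the prognosis assigned by J2R. If every $\sigma_t\ne0$, we may write $w$ as a function $w(s_1,\dots,s_K)$ of the assigned prognoses. Define
$$
\begin{aligned}
W_t(\bar s_t;u)&=E[w(\bar s_t,M_{t+1},\dots,M_K)\mid M_t=u],\\
G_t(\bar s_t;v)&=\int_{s_t}^{v}\big\{W_t(\bar s_{t-1},u;u)-W_t(\bar s_{t-1},s_t;u)\big\}\,du .
\end{aligned}
$$
The integrand is the change in completion probability when the prognosis at visit $t$ moves from $s_t$ to $u$ while the law of the later prognoses is held fixed.

**Theorem 2.** *Assume (A) and the setting of Section 2.2. Suppose that $(Z^0,Y^0)$ is nonsingular normal given $X$, that every $\sigma_t\neq0$, and that $w$ is continuous.*

*(i) J2R is conservative in $\mathcal C_0$ if and only if $w$ is constant given $X$.*

*(ii) For every coupling in $\mathcal C_1$,*
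$$
\tau-\Psi=\sum_{t=1}^K E\big[G_t(\widehat M_1,\dots,\widehat M_t;M_t)\big]. \tag{4}
$$
*J2R is conservative in $\mathcal C_1$ if and only if $G_t\ge0$ everywhere, for every $t$.*

*(iii) J2R is conservative in $\mathcal C_2$ if and only if $u\mapsto W_t(\bar s_{t-1},u;u)$ is nondecreasing for every $t$ and $\bar s_{t-1}$.*

*Reversing the direction of the condition in (ii) or (iii) characterizes when $\Psi\ge\tau$ throughout the class, that is, when J2R is the best case.*

The active arm need not be normal. Part (i) shows that the coupling must be restricted if J2R is to be a worst case under outcome-dependent discontinuation.

### 2.4 A Worst-case Imputation

We now drop (A) and allow the $Z_t$ to be arbitrary random vectors. We assume only that discontinuation does not anticipate the untreated trajectory:
$$
I(D=t)\perp(Z^0,Y^0)\mid X,\bar Z^0_t,\qquad t=0,\dots,K. \tag{B}
$$
Condition (B) holds under (A) for every coupling in $\mathcal C_1$. It also permits dependence on unrecorded side effects or treatment response, provided that they carry no further information about the untreated future.

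Let $\lambda=(\lambda_0,\dots,\lambda_K)$ be integrable functions of $X$. We impute $\lambda_t$ for an active-arm patient who leaves after visit $t$. We also give each reference patient the option of exchanging their outcome for $\lambda_t$ at visit $t$. The value of continuing, $C_t$, and the expected outcome with this option, $S(\lambda)$, are
$$
C_K=E[Y^0\mid X,Z^0],\qquad C_{t-1}=E[\max(\lambda_t,C_t)\mid X,\bar Z^0_{t-1}],\qquad S(\lambda)=E[\max(\lambda_0,C_0)].
$$
The corresponding imputed treatment effect is
$$
\Psi_\lambda=E[\Delta Y^1+(1-\Delta)\lambda_D]-S(\lambda).
$$

**Theorem 3.** *Under (B), $\Psi_\lambda\le\tau$ for every $\lambda$. Among all distributions that satisfy (B) and reproduce the reference law and the law of the active-arm data, the minimum of $\tau$ is attained and equals $\Psi_{\min}=\sup_\lambda\Psi_\lambda$.*

A poor choice of $\lambda$ thus loses sharpness but still gives a lower bound. No imputation method whose implied effect exceeds $\Psi_{\min}$ is conservative under (B).

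For a normal reference arm, the optimizer is explicit. Suppose that the covariance does not depend on $X$ and that every $\sigma_t\ne0$. Suppose also that $p_t(X)=P(D=t\mid X)$ is bounded away from zero for $t=0,\dots,K+1$.

1. Remove reference patients at baseline with probability $p_0(X)$.
2. At each visit $t$, remove those remaining with $M_t<b_t(X)$. Choose $b_t(X)$ so that the probability of removal at that visit, given $X$, is $p_t(X)$.
3. Working backward, let $\lambda_t$ be the value of $C_t$ at $M_t=b_t(X)$, and put $\lambda_0=C_0$.

Section E shows that this $\lambda$ attains the supremum. The bound compares the active completers with a reference arm that has been trimmed visit by visit on its predicted outcome.

### 2.5 Estimation & Asymptotics

Suppose that we have $n$ iid observations, that $g=P(A=1)\in(0,1)$, and that the reference arm is fully observed. Let $\lambda^*$ attain the supremum, and let $C_t$ be computed from $\lambda^*$. For a reference patient, let $D^*$ be the first $t\ge1$ with $C_t<\lambda^*_t$, and put $D^*=K+1$ if there is none. Define
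$$
\begin{aligned}
\widetilde Y^1&=\Delta Y^1+(1-\Delta)\lambda^*_D,\\
\widetilde Y^0&=p_0\lambda^*_0+(1-p_0)\{I(D^*>K)Y^0+I(D^*\le K)\lambda^*_{D^*}\}.
\end{aligned}
$$
Split the sample into a fixed number of equal folds. In each fold, compute these imputed outcomes using estimates $\widehat\lambda_t$, $\widehat C_t$ and $\widehat p_0\in[0,1]$ from the other folds. Take the difference between the arm means within each fold, and let $\widehat\Psi_{\min}$ be the average of these differences. The total nuisance error is
$$
\mathcal E=|\widehat p_0-p_0|+\sum_{t=0}^K|\widehat\lambda_t-\lambda_t^*|+\sum_{t=1}^K|\widehat C_t-C_t|.
$$

**Theorem 4.** *In this setting, suppose that*

1. *$\lambda^*$, $Y^0$ and $\Delta Y^1$ are square integrable;*
2. *for some constant $c$, $P(|C_t-\lambda^*_t|\le r)\le cr$ for all $r>0$ and $t=1,\dots,K$;*
3. *either $0<p_0(X)<1$ almost surely, or $p_0=\widehat p_0=0$;*
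4. *in each fold, $\|\mathcal E\|_\kappa=o_P(n^{-(\kappa+1)/(4\kappa)})$ for some $\kappa\in[2,\infty)$, with the norm taken under the reference law.*

*Then*
$$
\sqrt n(\widehat\Psi_{\min}-\Psi_{\min})=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\frac{A_i}{g}(\widetilde Y^1_i-E\widetilde Y^1)-\frac{1-A_i}{1-g}(\widetilde Y^0_i-E\widetilde Y^0)\Big\}+o_P(1).
$$
*The usual unequal-variance two-sample formula, applied to the estimated imputed outcomes, consistently estimates the asymptotic variance.*

The influence function has no term for estimating the imputation values. If its variance is positive, the Wald lower confidence limit is asymptotically valid for $\tau$ under (B). The proof uses cross-fitting (Chernozhukov et al., 2018) and a margin argument familiar from optimal treatment rules (Luedtke and van der Laan, 2016). Ji et al. (2023) use duality in a similar way for static causal bounds.

## 3 Examples

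### 3.1 Discontinuation driven by prognosis

Under the assumptions of Theorem 2, suppose that $w$ is nondecreasing in each prognosis. The integrand in $G_t$ then has the sign of $u-s_t$. Hence $G_t\ge0$, and J2R is conservative in $\mathcal C_1$.

Now suppose that each hazard is a continuous function $h_t(\widehat M_t)$ of the current prognosis. Then
$$
G_t(\bar s_t;v)=\prod_{r<t}\{1-h_r(s_r)\}\int_{s_t}^v\{h_t(s_t)-h_t(u)\}\,Q_t(u)\,du,
$$
where $Q_t(u)=E[\prod_{r>t}\{1-h_r(M_r)\}\mid M_t=u]>0$ and $s_0=m_0$.

If $h_t(s)<h_t(v)$ for some $s<v$, take $s_t$ to be the largest point of $[s,v]$ with $h_t(s_t)=h_t(s)$. The integrand is negative on $(s_t,v]$, so the criterion fails. Thus *J2R is the worst case in $\mathcal C_1$ if and only if every $h_t$ is nonincreasing.* By symmetry, *it is the best case if and only if every $h_t$ is nondecreasing.*

This covers the common-covariance autoregressive model with positive correlation and a hazard that depends on the last measurement. The second situation arises when the patients who are doing best are the most likely to stop.

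### 3.2 Discontinuation driven by the last outcome

Outside the autoregressive model, it is not enough that poor outcomes raise the hazard. Let $K=2$, and let both arms be normal with unit variances and all correlations equal to $\rho\in(0,1)$. Let the reference means be zero, and write $\widehat Z_t=Z^1_t-E[Z^1_t]$. Patients discontinue only after visit 2, and $w=k(\widehat Z_2)$ for a continuous, strictly increasing $k$.

Here $M_1=\rho Z^0_1$ and $M_2=\rho(Z_1^0+Z_2^0)/(1+\rho)$, so
$$
w(s_1,s_2)=k\big(\{(1+\rho)s_2-s_1\}/\rho\big).
$$
Condition (iii) of Theorem 2 holds. Condition (ii) fails, because $w$ is strictly decreasing in $s_1$.

For an explicit coupling, put $b=\rho\sqrt{2/(1+\rho)}\in(\rho,1)$, let $\zeta$ be an independent standard normal variable, and set
$$
\widehat Z_1=bZ^0_1+\sqrt{1-b^2}\,\zeta,\qquad \widehat Z_2=\frac{Z^0_1+Z^0_2}{\sqrt{2+2\rho}}.
$$
This pair has the required law, and the coupling is in $\mathcal C_1$. Since $M_2=b\widehat Z_2$ and $E[\widehat M_2\mid\widehat Z_2]=\rho\widehat Z_2$, equation (2) gives
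$$
\Psi-\tau=(b-\rho)\operatorname{Cov}(\Delta,\widehat Z_2)>0.
$$
For a suitable $\delta>0$ we therefore have $\tau=0<\Psi$. Any consistent test of $\Psi\le0$ then reports a benefit with probability tending to one.

### 3.3 Discontinuation by choice

The following sufficient condition needs neither normality nor smoothness. Assume (A) and the setting of Section 2.2. Suppose that each patient has private values $\Lambda_0,\dots,\Lambda_K$ for leaving, independent of both trajectories given $X$. The patient computes the continuation values of Section 2.4 from $\Lambda$, evaluates them at $\bar\varepsilon^1_t$, and leaves at the first visit with $C_t<\Lambda_t$.

Condition on $(X,\Lambda)$. By (7) below, this rule is optimal for the innovations $\varepsilon^1$. For a coupling in $\mathcal C_1$ it satisfies (B), so it is also an admissible rule for $\varepsilon^0$. Therefore
$$
E[\Delta Y^0+(1-\Delta)\Lambda_D]\le S(\Lambda)=E[\Delta\,m(\varepsilon^1)+(1-\Delta)\Lambda_D].
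$$
Cancel the common term and average over $(X,\Lambda)$. By (2), J2R is conservative in $\mathcal C_1$.

### 3.4 Other reference-based imputations

One of the simulations in Nordland et al. (2026) imputes the baseline prediction $m_0=E[Y^0\mid X]$. The implied effect is $\Psi_0=E[\Delta(Y^1-m_0)]$, and $\tau-\Psi_0=-E[w(Y^0-m_0)]$.

Under the assumptions of Theorem 2, reflecting the reference trajectory about its conditional mean preserves each class and reverses the sign of $\tau-\Psi_0$. So $\Psi_0$ is the *midpoint* of the range of $\tau$, and it is conservative only if that range is a single point. By both directions of Theorem 2(iii), this requires $w$ to be constant given $X$.

Copy reference evaluates the reference regression at the unadjusted treated history. In the common-covariance normal model, its implied effect is
$$
\Psi+\sum_{t=1}^K E\big[I(D=t)\,\beta_t^\top E(\bar Z^1_t-\bar Z^0_t\mid X)\big],
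$$
where $\beta_t$ is the coefficient of $\bar Z^0_t$ in that regression. When the sum is positive, copy reference is conservative in none of the three classes, because $\tau=\Psi$ is attainable.

## 4 Numerical Illustration

Take $K=1$, with both arms normal, unit variances, correlation $0.7$ and $\delta=0.3$. Let $w=\Phi(\alpha+\beta\varepsilon^1_1)$, with $\alpha$ chosen so that 20% of patients discontinue, all of them after the visit. Then $\Psi=0.24$ for every $\beta$.

Put $z=\Phi^{-1}(0.8)$ and $c_\beta=E[w\varepsilon^1_1]=\beta\varphi(z)/\sqrt{1+\beta^2}$, where $\varphi$ is the standard normal density. Then $\Psi_0=0.24+0.7c_\beta$. By (6) below, $\tau$ ranges over $\Psi_0\pm0.7|c_\beta|$ in $\mathcal C_1$ and over $\Psi_0\pm|c_\beta|$ in $\mathcal C_0$. Removing the lowest fifth of the reference arm on $Z_1^0$ gives $\Psi_{\min}=\Psi_0-0.7\varphi(z)$.

**Table 1.** Implied effects and possible true effects, computed from the formulas above.

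| Who tends to leave | $\Psi$ | $\Psi_0$ | $\tau$ in $\mathcal C_1$ | $\tau$ in $\mathcal C_0$ | $\Psi_{\min}$ |
|---|---|---|---|---|---|
| Poor outcomes ($\beta=1$) | 0.240 | 0.379 | [0.240, 0.517] | [0.181, 0.577] | 0.183 |
| No selection ($\beta=0$) | 0.240 | 0.240 | 0.240 | 0.240 | 0.044 |
| Good outcomes ($\beta=-1$) | 0.240 | 0.101 | [−0.037, 0.240] | [−0.097, 0.299] | −0.095 |

J2R reports the same effect in all three trials. In the first, it is the smallest effect possible in $\mathcal C_1$. In the third, it is the largest, and the observed-data law does not exclude harm.

## 5 Discussion

Removing the treatment benefit from patients who discontinue does not by itself make an analysis conservative. J2R also credits those patients with the prognosis suggested by their treated history. Whether that credit is the least favourable one depends on who leaves, which is identified under (A). The criteria in Theorems 1 and 2 can therefore be examined with the trial's own data. When they fail, the possible overstatement does not shrink with the sample size, so the choice between Rubin's variance and the frequentist variance cannot remove it.

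The counterexamples rely on heterogeneous effects. For a drug that changes no measurement or outcome, $\tau=\Psi=0$ under (A). The restrictions $\mathcal C_1$, $\mathcal C_2$ and (B) cannot be tested from the observed data and need clinical justification.

Several questions remain. Theorems 1 and 2 concern one continuous measurement per visit and correctly specified imputation distributions. With unequal covariance matrices, our rank-based J2R rescales the residuals and differs from the version of Carpenter et al. (2013). When the criterion fails, the sharp bound in $\mathcal C_1$ lies between $\Psi_{\min}$ and $\Psi$, but we have no general closed form for it. Finally, Theorem 4 does not cover dropout in the reference arm.

---

# SUPPLEMENTARY MATERIAL

## A The basic identity

Under (A), the probability of $D=t$ given $X$ and both trajectories is a function $\pi_t(\bar\varepsilon^1_t)$, and $\sum_{t\le K}\pi_t=1-w$. Since $\varepsilon^1$ and $\varepsilon^0$ have the same law given $X$, we have $m_t(\bar\varepsilon^1_t)=E[m(\varepsilon^1)\mid X,\bar\varepsilon^1_t]$. Hence
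$$
E[(1-\Delta)m_D(\bar\varepsilon^1_D)]=\sum_{t\le K}E[\pi_t\,m(\varepsilon^1)]=E[Y^0]-E[w\,m(\varepsilon^1)].
$$
Thus $\Psi=E[\Delta Y^1]-E[w\,m(\varepsilon^1)]$, while $\tau=E[\Delta Y^1]-E[wY^0]$. This proves (2).

For a coupling in $\mathcal C_1$, the defining independence has two consequences.

- We may replace $Y^0$ by $m(\varepsilon^0)$ in (2).
- Given $X$, $\varepsilon^0_t$ is independent of $(\bar\varepsilon^0_{t-1},\bar\varepsilon^1_{t-1})$.

Applying the conditional quantile functions of both arms to common independent uniform variables gives a coupling in $\mathcal C_2$ with $\varepsilon^1=\varepsilon^0$. For this coupling, $\tau=\Psi$.

In Sections B–D we work conditionally on $X$. Identities and lower bounds can then be integrated over $X$. The counterexamples are measurable in $X$, and their tuning constants and open sets can be chosen from countable families. If a criterion fails with positive probability, some fixed choice therefore works on a set of values of $X$ with positive probability. We use it on that set and take $\varepsilon^1=\varepsilon^0$ elsewhere.

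## B A perturbation lemma

Let $\varepsilon$ have the standard normal law $\gamma$ on $\mathbb R^K$. Call a function *moderate* if it is continuous and bounded in absolute value by $c\exp(c|\cdot|)$ for some $c$. Call a random vector $L$ *adapted* if each $L_t$ is a function of $\bar\varepsilon_t$ and independent auxiliary randomness.

An adapted vector $\varepsilon'$ with law $\gamma$ yields a coupling in $\mathcal C_1$. Take $(\varepsilon^1,\varepsilon^0)=(\varepsilon',\varepsilon)$ and draw each $Y^a$ from its conditional law given $\varepsilon^a$.

The next lemma removes the constraint that $\varepsilon'$ have law $\gamma$. It is a version of the principle that incentive compatibility is decided by undetectable deviations (Rahman, 2024). We give a direct proof.

**Lemma.** *Let $\Gamma$ be moderate, with $E\Gamma(\varepsilon,\varepsilon)=0$. Suppose that there are moderate functions $g_t$ such that*
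$$
\Gamma(x,e)-\Gamma(e,e)=\sum_t(x_t-e_t)g_t(x,e),\qquad E[g_t(\varepsilon,\varepsilon)\mid\bar\varepsilon_t]=0. \tag{5}
$$
*If $E\Gamma(L,\varepsilon)>0$ for an adapted $L$ with $|L|\le c(1+|\varepsilon|)$, then $E\Gamma(\varepsilon',\varepsilon)>0$ for an adapted $\varepsilon'$ with law $\gamma$.*

*Proof.* Truncate the coordinates of $L$ at a large level and add small independent uniform noise. By dominated convergence, the expectation stays positive. The law $\nu$ of $L$ now has a bounded density and compact support, so $\nu\le c_1\gamma$ for some $c_1$.

For $0<\eta<1/2$, put $\nu_\eta=(1-\eta)\gamma+\eta\nu$. Let $F_{\eta,t}$ be its successive conditional distribution functions, and define
$$
T_t(\bar x_t)=\Phi^{-1}\{F_{\eta,t}(x_t\mid\bar x_{t-1})\}.
$$
The map $T=(T_1,\dots,T_K)$ carries $\nu_\eta$ to $\gamma$.

The inequality of Talagrand (1996) states that, for an absolutely continuous distribution function $F$ on $\mathbb R$,
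$$
\int\{\Phi^{-1}(F(y))-y\}^2\,dF(y)\le2\,\mathrm{KL}(F\,\|\,\Phi).
$$
Apply it to each conditional distribution and sum, using the chain rule for relative entropy. This gives
$$
\int|T(x)-x|^2d\nu_\eta(x)\le2\,\mathrm{KL}(\nu_\eta\|\gamma)\le2\chi^2(\nu_\eta\|\gamma)\le2c_1\eta^2 .
$$

We have $\gamma\le2\nu_\eta$ and $\nu\le2c_1\nu_\eta$. It follows that $\|T(\varepsilon)-\varepsilon\|_2$ and $\|T(L)-L\|_2$ are $O(\eta)$. It also follows that the laws of $T(\varepsilon)$ and $T(L)$ are bounded by a fixed multiple of $\gamma$. A moderate function of $(T(\varepsilon),\varepsilon)$ or $(T(L),\varepsilon)$ therefore has moments of all orders that are bounded in $\eta$. As $\eta\to0$, it converges in $L^2$ to its value at $(\varepsilon,\varepsilon)$ or $(L,\varepsilon)$, respectively.

Since $T_t$ depends only on the first $t$ coordinates, (5) and the Cauchy–Schwarz inequality give
$$
E\Gamma(T(\varepsilon),\varepsilon)=\sum_tE\big[\{T_t(\bar\varepsilon_t)-\varepsilon_t\}\{g_t(T(\varepsilon),\varepsilon)-g_t(\varepsilon,\varepsilon)\}\big]=o(\eta).
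$$
Using an independent coin, let $\varepsilon'=T(L)$ with probability $\eta$ and $\varepsilon'=T(\varepsilon)$ otherwise. Then $\varepsilon'$ is adapted and has law $\gamma$, and
$$
E\Gamma(\varepsilon',\varepsilon)=\eta\,E\Gamma(L,\varepsilon)+o(\eta).
$$
This is positive for small $\eta$. ∎

## C Proof of Theorem 1

Each $d_t$ has mean zero under $\gamma$. By Section A, every coupling in $\mathcal C_1$ therefore satisfies
$$
\Psi-\tau=E\Gamma(\varepsilon^1,\varepsilon^0).
$$

Let $V^r_t$ be defined by (3) with each supremum restricted to $[-r,r]$. These functions are moderate and nondecreasing in $r$. Backward induction and monotone convergence give $V^r_t\uparrow V_t$. In particular, each $V_t$ is measurable and bounded below by a moderate function.

Since $\varepsilon^0_t$ is independent of $(\bar\varepsilon^0_{t-1},\bar\varepsilon^1_{t-1})$,
$$
EV_t(\bar\varepsilon^1_t;\bar\varepsilon^0_t)\le EV_{t-1}(\bar\varepsilon^1_{t-1};\bar\varepsilon^0_{t-1}).
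$$
Hence $\Psi-\tau\le V_0$. Taking $\varepsilon^1=\varepsilon^0$ shows that $V_0\ge0$. This proves the bound and the sufficiency of $V_0=0$.

Suppose that $V_0>0$. Then $V_0^r>0$ for some $r$. Let $L_t$ be the smallest maximizer of $V^r_t(\bar L_{t-1},\cdot\,;\bar\varepsilon_t)$ on $[-r,r]$. The vector $L$ is bounded and adapted, and $E\Gamma(L,\varepsilon)=V_0^r>0$.

It remains to verify (5). The smoothness assumptions allow differentiation under the integrals, so $\Gamma$ and its first derivatives are moderate. Take
$$
g_t(x,e)=\int_0^1(\partial_{x_t}\Gamma)(e+u(x-e),e)\,du .
$$
On the diagonal,
$$
g_t(e,e)=-(w\,\partial_tm)(e)+\sum_{j\ge t}\partial_td_j(\bar e_j).
$$
The term with $j=t$ equals $E[(w\,\partial_tm)(\varepsilon)\mid\bar\varepsilon_t=\bar e_t]$. For $j>t$, the identity $E[d_j(\bar x_{j-1},\varepsilon_j)]=0$ holds for all $\bar x_{j-1}$. Differentiating it in $x_t$ shows that $\partial_td_j(\bar\varepsilon_j)$ has conditional mean zero given $\bar\varepsilon_t$.

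Thus (5) holds, and the lemma provides a coupling in $\mathcal C_1$ with $\Psi>\tau$. ∎

## D Proof of Theorem 2

We use the following rearrangement inequality. If $k$ is bounded and nondecreasing, and $\xi,\xi'$ are integrable with the same law, then
$$
E[k(\xi)(\xi-\xi')]\ge0. \tag{6}
$$
Indeed, $k(\xi)(\xi-\xi')\ge\int_0^\xi k-\int_0^{\xi'}k$, and the right side has mean zero.

**Part (i).** If $w$ is constant, the right side of (2) vanishes. Otherwise, write $w=k(\zeta)$ on an enlarged probability space, with $\zeta$ standard normal and $k$ nondecreasing and nonconstant. Then $E[w\zeta]>0$.

Set $Y^0=m_0+\mathrm{sd}(Y^0)\zeta$, and draw $Z^0$ from its conditional law given $Y^0$. Nonsingularity gives $\mathrm{sd}(M_K)<\mathrm{sd}(Y^0)$. By (6),
$$
E[w(\widehat M_K-m_0)]\le\mathrm{sd}(M_K)E[w\zeta]<\mathrm{sd}(Y^0)E[w\zeta]=E[w(Y^0-m_0)].
$$
So $\tau<\Psi$.

**Part (ii), the bias formula.** Define
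$$
\begin{aligned}
\phi_t(\bar s_{t-1};v)&=\int_0^vW_t(\bar s_{t-1},u;u)\,du,\\
\psi_t(\bar s_t;v)&=E\,\phi_{t+1}(\bar s_t;v+\sigma_{t+1}\varepsilon_{t+1})\quad(t<K),\\
\psi_K(\bar s_K;v)&=w(\bar s_K)\,v .
\end{aligned}
$$
All of these functions grow at most linearly in $v$, uniformly in the other arguments.

For $t<K$, we have $W_t(\bar s_t;u)=E\,W_{t+1}(\bar s_t,u';u')$ with $u'=u+\sigma_{t+1}\varepsilon_{t+1}$. Fubini's theorem then gives
$$
\psi_t(\bar s_t;v)-\psi_t(\bar s_t;s_t)=\int_{s_t}^vW_t(\bar s_t;u)\,du,
$$
and this holds trivially for $t=K$. Therefore
$$
G_t(\bar s_t;v)=\phi_t(\bar s_{t-1};v)-\psi_t(\bar s_t;v)-\ell_t(\bar s_t),
$$
where $\ell_t(\bar s_t)=\phi_t(\bar s_{t-1};s_t)-\psi_t(\bar s_t;s_t)$.

For a coupling in $\mathcal C_1$, the independence noted in Section A gives
$$
E\psi_t(\widehat M_1,\dots,\widehat M_t;M_t)=E\phi_{t+1}(\widehat M_1,\dots,\widehat M_t;M_{t+1}),\qquad t<K.
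$$
The right side of (4) thus telescopes to
$$
E\phi_1(M_1)-\sum_tE\ell_t(\widehat M_1,\dots,\widehat M_t)-E[w(\widehat M)M_K].
$$
The first two terms do not depend on the coupling. The whole expression vanishes when $\widehat M=M$, because every $G_t$ does. So the first two terms together equal $E[w(\widehat M)\widehat M_K]$. With (2), this proves (4) and the sufficiency of $G_t\ge0$.

**Part (ii), necessity.** We apply the lemma to
$$
\Gamma(x,e)=-\sum_tG_t\big(m_1(x_1),\dots,m_t(\bar x_t);m_t(\bar e_t)\big).
$$
Each $G_t(\bar s_t;v)$ is the product of $v-s_t$ and a bounded continuous function that vanishes at $v=s_t$. Also, $m_t(\bar e_t)-m_t(\bar x_t)$ is linear in $x-e$. Hence $\Gamma(e,e)=0$, and (5) holds with $g_t(e,e)=0$.

Suppose that $G_j(\bar s_j;v)<0$ at some point, and put $b=s_j-v$. By continuity, $G_j(\bar M_{j-1},M_j+b;M_j)<0$ whenever $\bar M_j$ lies in some nonempty open set $O$.

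Alter the path $M$ by adding $bI(\bar M_j\in O)$ to its $j$th coordinate only, and let $L$ be the innovations of the altered path. Then $L$ is adapted and $L-\varepsilon$ is bounded. Every term of $\Gamma(L,\varepsilon)$ with $t\ne j$ is zero. The term with $t=j$ is positive on $O$ and zero elsewhere. So $E\Gamma(L,\varepsilon)>0$, and the lemma and (4) give a coupling in $\mathcal C_1$ with $\tau<\Psi$.

**Part (iii).** For a coupling in $\mathcal C_2$, let $\mathcal G_t=\sigma(N_1,\dots,N_t)$. The increment $\xi^a_t=\sigma_t\varepsilon^a_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. Hence $E[w\mid\mathcal G_t]=k_t(\xi^1_t)$, where
$$
k_t(y)=W_t(\widehat M_1,\dots,\widehat M_{t-1},\widehat M_{t-1}+y;\widehat M_{t-1}+y).
$$
By (2),
$$
\tau-\Psi=\sum_tE[k_t(\xi^1_t)(\xi^1_t-\xi^0_t)].
$$
If every $k_t$ is nondecreasing, each term is nonnegative by (6), applied conditionally on $\mathcal G_{t-1}$.

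Suppose instead that monotonicity fails at visit $t$. By continuity, there are an open set of past histories and two intervals $I_1<I_2$ with the following properties. The intervals have the same positive $N(0,\sigma_t^2)$ probability, and for those histories every value of $k_t$ on $I_1$ exceeds every value on $I_2$.

For those histories, obtain $\xi_t^0$ from $\xi^1_t$ by a measure-preserving involution that exchanges the two intervals and fixes all other points. Keep all other innovations equal. This coupling is in $\mathcal C_2$. Each exchanged pair $y<y'$ contributes $\{k_t(y)-k_t(y')\}(y-y')<0$, so $\tau<\Psi$.

**The reversed statements.** The arguments above use only that $w$ is continuous with values in $[0,1]$. Replacing $w$ by $1-w$ changes the sign of the right side of (2) and reverses both criteria. ∎

## E Proof of Theorem 3

Let $\mathcal F_t=\sigma(X,\bar Z^0_t)$. Let $\mathcal Q$ be the set of vectors $q=(q_0,\dots,q_K)$ such that $q_t\ge0$ is $\mathcal F_t$-measurable and $\sum_tq_t\le1$. Write $q_{>t}=1-\sum_{j\le t}q_j$ and $q_{K+1}=q_{>K}$, and define
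$$
R(\lambda,q)=\sum_{t\le K}q_t\lambda_t+q_{K+1}Y^0,\qquad u_t=C_t-\lambda_t .
$$
For each $t\le K$,
$$
(q_t+q_{>t})\max(\lambda_t,C_t)=q_t\lambda_t+q_{>t}C_t+q_tu_t^++q_{>t}u_t^- .
$$
Since $q_{>t}$ is $\mathcal F_t$-measurable, $E[q_{>t}C_t]$ is the expectation of the left side at $t+1$ when $t<K$. It equals $E[q_{K+1}Y^0]$ when $t=K$. Summing over $t$ gives
$$
S(\lambda)-ER(\lambda,q)=\sum_{t\le K}E[q_tu_t^++q_{>t}u_t^-]\ge0. \tag{7}
$$
Equality holds for the rule that stops at the first $t$ with $u_t<0$. Thus $S(\lambda)=\max_qER(\lambda,q)$.

Call $q\in\mathcal Q$ *feasible* if $E[q_t\mid X]=p_t(X)$ for all $t$. Under (B), the vector $q_t=P(D=t\mid X,Z^0,Y^0)$ is feasible, and $\tau=E[\Delta Y^1]-E[q_{K+1}Y^0]$.

Conversely, every feasible $q$ arises in this way. Draw $(X,Z^0,Y^0)$ from the reference law, draw $D$ according to $q$, and draw the observed active-arm variables from their conditional law given $(X,D)$. Set the unobserved treated values to zero.

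Now define
$$
\begin{aligned}
\mathcal L(\lambda,q)&=E[\Delta Y^1+(1-\Delta)\lambda_D]-ER(\lambda,q)\\
&=E[\Delta Y^1]-E[q_{K+1}Y^0]+\sum_{t\le K}E[\lambda_t(p_t-q_t)].
\end{aligned}
$$
For feasible $q$, this equals the corresponding $\tau$ for every $\lambda$. For infeasible $q$, its supremum over $\lambda$ is $+\infty$. By (7), $\min_q\mathcal L(\lambda,q)=\Psi_\lambda$, which proves that $\Psi_\lambda\le\tau$.

The minimax theorem of Sion (1958) allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a function that is affine and continuous in each argument. Here $\mathcal Q$ is convex and weak-star compact in $(L^\infty)^{K+1}$. The function $\mathcal L$ is affine and weak-star continuous in $q$, and affine and $L^1$-continuous in $\lambda$. Therefore
$$
\min\tau=\min_q\sup_\lambda\mathcal L(\lambda,q)=\sup_\lambda\min_q\mathcal L(\lambda,q)=\sup_\lambda\Psi_\lambda .\qquad∎
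$$

For the normal construction in Section 2.4, backward induction shows that $C_t$ is a strictly increasing function of $M_t$ given $X$, and that it is unbounded above. Hence $u_t<0$ exactly when $M_t<b_t$, for $t\geq1$, and $u_0=0$. The lower bound on the $p_t$ makes $b_t-m_0$ and $\lambda_t-m_0$ bounded, so $\lambda$ is integrable. The trimming rule is feasible and gives equality in (7). Its value of $\tau$ thus equals $\Psi_\lambda$, and both equal $\Psi_{\min}$.

## F Proof of Theorem 4

Let $q^*$ be a feasible minimizer from Section E, and put $u_t=C_t-\lambda_t^*$. Since $\mathcal L(\lambda^*,q^*)=\Psi_{\min}=\Psi_{\lambda^*}$, every term on the right of (7) vanishes at $(\lambda^*,q^*)$.

Feasibility gives $q_0^*=p_0$, and the margin condition gives $u_t\ne0$ almost surely for $t\ge1$. Hence $q^*$ puts its remaining mass $1-p_0$ on $D^*$. It follows that $\widetilde Y^0=R(\lambda^*,q^*)$ and $\Psi_{\min}=E\widetilde Y^1-E\widetilde Y^0$.

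Fix a fold and condition on the others. Let $\widehat q$ be the estimated rule. Its decision at a visit $t\ge1$ can differ from that of $q^*$ only if $|u_t|\le\mathcal E$. Therefore
$$
\sum_{t=0}^{K+1}|\widehat q_t-q^*_t|\le2\mathcal E+2\sum_{t=1}^KI(|u_t|\le\mathcal E). \tag{8}
$$
Using (7) and the feasibility of $q^*$,
$$
\mathcal L(\widehat\lambda,\widehat q)-\Psi_{\min}=\sum_{t\le K}E[\widehat q_tu_t^++\widehat q_{>t}u_t^-]+\sum_{t\le K}E[(\widehat\lambda_t-\lambda^*_t)(q^*_t-\widehat q_t)].
$$

Consider the first sum. If $0<p_0<1$, then $u_0=0$. If $p_0=\widehat p_0=0$, then $u_0^-=0$ and $\widehat q_0=0$. In either case, the term with $t=0$ vanishes. Each later term is at most $E[\mathcal E\,I(|u_t|\le\mathcal E)]$. Bounding the second sum by (8), we obtain
$$
|\mathcal L(\widehat\lambda,\widehat q)-\Psi_{\min}|\le2E[\mathcal E^2]+3\sum_{t=1}^KE[\mathcal E\,I(|u_t|\le\mathcal E)].
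$$
For any $r>0$, splitting on whether $\mathcal E\le r$ gives
$$
E[\mathcal E\,I(|u_t|\le\mathcal E)]\le cr^2+r^{1-\kappa}\|\mathcal E\|_\kappa^\kappa .
$$
With $r=\|\mathcal E\|_\kappa^{\kappa/(\kappa+1)}$, the right side is $(c+1)\|\mathcal E\|_\kappa^{2\kappa/(\kappa+1)}=o_P(n^{-1/2})$. Also $E[\mathcal E^2]\le\|\mathcal E\|_\kappa^2=o_P(n^{-1/2})$. The conditional bias of the within-fold contrast is therefore $o_P(n^{-1/2})$.

The left side of (8) is bounded by 2 and tends to zero in probability. Together with square integrability and $\|\mathcal E\|_2=o_P(1)$, this shows that the estimated imputed outcomes converge to $\widetilde Y^0$ and $\widetilde Y^1$ in $L^2$, in probability.

Condition also on the treatment labels in the fold. By Chebyshev's inequality, replacing the estimated imputed outcomes by their limits changes each centred arm mean by $o_P(n^{-1/2})$. The arm proportions in each fold converge to $g$ and $1-g$, so averaging over the folds gives the stated expansion. The same $L^2$ convergence gives consistency of the two sample variances. ∎
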